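\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent\textbf{Proof:} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\yes}{\mathrm{yes}}
\newcommand{\no}{\mathrm{no}}

\title{Echo Chambers without Truth-Telling:\\ What a Voter Can Learn from Her Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I study all equilibria, truthful or not, of the voter-to-voter cheap-talk game of \citet{Gio}, with symmetric advertising and an independent receiver who leans toward one party. Let $n$ be the expected number of senders who lean her way. First, if all other senders are at least $\delta$ away from the centre, then in every equilibrium she votes wrongly with probability at least $c\,\delta^{C}e^{-Cn}$, however many they are. A power of $\delta$ is needed in this bound. Second, when positions are commonly known, partisans of her own side can inform her almost perfectly, although they want the same vote in every state. As a result, for commonly known positions bounded away from two knife-edge points, the least equilibrium probability of a wrong vote is $e^{-\Theta(n)}$. Whether she can learn depends on the direction of her senders' biases and not on their size.

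\medskip
\noindent\textsc{Keywords}: Echo Chambers; Cheap Talk; Information Aggregation; Large Deviations.

\noindent\textsc{JEL Classification}: D72, D82, D83.
\end{abstract}

\section{Introduction}

Much political news reaches a voter through other voters, who choose what to pass on and who care how she votes. If she can rely only on a narrow circle of them, a larger or more varied network may do little for her decision. It is therefore important to know which contacts can inform her and which cannot.

\citet{Gio} gives an answer in a model where voters see campaign advertisements and then exchange cheap-talk messages. Her main result (Theorem 2 of that paper) states that truthful revelation between two voters is possible and credible exactly when two conditions hold. The voters must lean toward the same party, and both must lie between two cut-offs around the centre. She calls the resulting groups echo chambers. Partisans belong to no chamber.

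That theorem concerns truthful revelation. A sender who will not tell the whole truth may still send an informative message, and a receiver who hears many such messages may learn a great deal. So a result on truth-telling does not locate the boundary of what a voter can learn. In this paper I allow mixed and asymmetric strategies and any finite message set, and I bound the probability that the receiver votes for the wrong candidate. Throughout, both parties advertise with the same intensity, and the receiver is an independent who leans toward one party.

I obtain two results. First, the boundary at the centre holds in \emph{every} equilibrium. Suppose that the receiver has $n$ like-minded senders in expectation, and that her opponents are at least $\delta$ from the centre. Then she errs with probability at least $c\,\delta^{C}e^{-Cn}$ (Theorem~\ref{barrier}). The constants do not depend on the number of opponents or on their positions. In particular, she cannot use a few trusted friends to extract the truth from a crowd of opponents. Senders need not observe the rest of her network. A power of $\delta$ is needed in the bound (Proposition~\ref{leak}).

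Second, the outer cut-offs are not a boundary for information. When positions are commonly known, $n$ like-minded partisans, bounded away from the independents, sustain an equilibrium whose error is exponentially small in $n$ (Theorem~\ref{partisans}). Each of them wants the same vote in every state, and the receiver has no commitment power.

Together these results replace the two conditions of the echo chamber theorem with one. For commonly known positions bounded away from two knife-edge points, the least equilibrium error is $e^{-\Theta(n)}$, where $n$ counts \emph{all} senders on the receiver's side (Theorem~\ref{main}). I determine the exponent up to constant factors only.

The paper belongs to the literature on cheap talk \citep{CS} with many imperfectly informed senders. \citet{Wol}, \citet{MS}, \citet{LM} and \citet{Bat} show how the inference that a sender draws from being pivotal can destroy communication; see also \citet{EL}. The result closest to Theorem~\ref{barrier} is due to \citet{Chen}. There the receiver observes a tally of messages, and aggregation fails when she and the senders disagree in some states. The idea that a disagreement state blocks aggregation is therefore not new. Here the state has two dimensions, senders have different biases and strategies, and friends are mixed with opponents, so messages cannot be reduced to a tally. Theorem~\ref{partisans} shows, moreover, that in this setting a disagreement state does not by itself block aggregation.

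Theorem~\ref{partisans} is related to \citet{CH} and \citet{LR}, where a single sender with transparent motives gains credibility by being kept indifferent. My partisans are kept indifferent because their message can be pivotal in two opposite directions. The same balance sustains the interval mechanisms of \citet{BQSS}, where the rule is designed and the first best is not reached. \citet{GMP} obtain aggregation, also with a designed mechanism. In my equilibrium the rule is just the receiver's best reply to the messages. The proof of Theorem~\ref{barrier} uses exponential tilting \citep{Che} and the observation of \citet{Csi} that conditioning on a large deviation leaves the marginals close to the tilted ones.

Section 2 sets out the game, and Section 3 recalls the truthful benchmark. Section 4 contains the main results. Section 5 discusses their assumptions and Section 6 concludes. The Appendix collects the proofs.

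\section{The Model}

I use the communication game of \citet{Gio} and take advertising as given.

\medskip
\noindent\textit{Parties.} A left and a right party field candidates at positions $t_L$ and $1-t_R$. Independently, each candidate is a moderate ($t_J=m$) with probability $\sigma\in(0,1)$ and an extremist ($t_J=m/2$) otherwise. The state $\theta\in\{N,L,R,B\}$ records who has a moderate: neither party, only the left, only the right, or both. Its prior probability is $\pi_\theta$.

Only moderates are advertised. Each voter sees each advertisement independently with probability $x\in(0,1)$, and I write $y=1-x$. A voter's \emph{type} $s\in\{\emptyset,\ell,r,\ell r\}$ lists the advertisements that he has seen.

\medskip
\noindent\textit{Voters.} As in equations (4) and (6) of \citet{Gio}, a voter with bliss point $\iota$ obtains $t_L-\iota$ from the left candidate and $\iota-(1-t_R)$ from the right one. Define his \emph{bias} as $b=(4/m)(1/2-\iota)$. Up to the factor $m/2$, his gain from left over right is
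\[
b \ \text{ in states } N \text{ and } B,\qquad b+1 \ \text{ in state } L,\qquad b-1 \ \text{ in state } R .
\]
He is an \emph{independent} if $|b|<1$ and a \emph{partisan} otherwise. A partisan has no use for information, so I fix an independent receiver with bias $b_0\in(0,1)$. The case $b_0\in(-1,0)$ is the mirror image. She wants to vote right in state $R$ only. A sender is \emph{like-minded} if $b>0$ and an \emph{opponent} if $b<0$. Each sender acts as if her vote decided the election.

\medskip
\noindent\textit{Information Diffusion.} The receiver has $k$ senders. The bias of sender $j$ is drawn from a commonly known distribution $F_j$, independently of everything else, and is seen by him and by the receiver. The network is \emph{observed} if every $F_j$ is a point mass. Identical distributions with $\Pr(b>0)=\beta$ describe an unobserved network with degree of homophily $\beta$.

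Messages belong to a finite set with at least four elements. A sender with a given bias and type $s$ sends message $a$ with probability $\mu_s(a)$. Strategies may differ across senders and are measurable in the bias. His message has the following distributions in the four states:
\begin{equation}\label{p}
\begin{gathered}
p_N=\mu_\emptyset,\qquad p_L=y\mu_\emptyset+x\mu_\ell,\qquad p_R=y\mu_\emptyset+x\mu_r,\\
p_B=y^2\mu_\emptyset+xy(\mu_\ell+\mu_r)+x^2\mu_{\ell r}.
\end{gathered}
\end{equation}
A message is used by some type if and only if $p_B(a)>0$.

\medskip
\noindent\textit{Timing.} Biases, the state and types are drawn. The senders then speak simultaneously, and the receiver votes. Her observation $\omega$ consists of her own type and the senders' biases and messages. Let $P_\theta(\omega)$ be its probability in state $\theta$, given the biases, and let $v(\omega)$ be the probability that she votes right. Set
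\[
w_N=\frac{\pi_Nb_0}{\pi_R(1-b_0)},\qquad w_L=\frac{\pi_L(1+b_0)}{\pi_R(1-b_0)},\qquad w_B=\frac{\pi_Bb_0}{\pi_R(1-b_0)},\qquad w_R=1 .
\]

\begin{definition}
A strategy profile is an equilibrium if every sender, for every bias and type, sends only optimal messages, and if
\begin{equation}\label{BR}
v(\omega)=\begin{cases}1&\text{when } P_R(\omega)>\sum_{\theta\ne R}w_\theta P_\theta(\omega),\\[2pt]
0&\text{when } P_R(\omega)<\sum_{\theta\ne R}w_\theta P_\theta(\omega).\end{cases}
\end{equation}
\end{definition}

Every profile of used messages has positive probability in state $B$. The lower bounds below rely only on deviations to used messages, so beliefs off the path are irrelevant. In the equilibria that I construct, an unused message is read as a fixed used one. From now on ``message'' means used message.

Let $Q_\theta=\E_\theta[v]$. The \emph{error} of an equilibrium is the probability of a wrong vote,
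\[
\err=\pi_R(1-Q_R)+\sum_{\theta\neq R}\pi_\theta Q_\theta ,
\]
and $\err^*$ is its infimum over all equilibria. The letters $c$ and $C$ denote positive constants that depend only on $(x,\sigma,b_0)$ and may change from one occurrence to the next. Throughout, $\delta\in(0,1)$.

\section{Benchmark Model}

In units of bias, the left chamber of \citet{Gio} is the interval
\[
0<b<\frac{1-\sigma}{1-\sigma+\sigma y^{\beta k+1}} .
\]
It expands toward $(0,1)$ as the network grows. The next lemma restates her truthful equilibrium with the error bound that I need.

\begin{lemma}\label{truth}
Let $n$ be the expected number of senders with bias in $(0,1-\delta]$. If $n\ge C\log(2/\delta)$, there is an equilibrium in which these senders report their types, all others babble, and $\err\le Ce^{-cn}$.
\end{lemma}
\begin{proof}In the Appendix.\end{proof}

This equilibrium discards the opponents and the like-minded partisans. I now ask what each group can contribute.

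\section{Echo Chambers}

\subsection{Pairwise Communication}

Fix an equilibrium and one sender with a given bias. Let $V_\theta(a)$ be the probability of a right vote in state $\theta$ when he sends $a$, and let
\[
\xi(a)=p_R(a)/p_B(a)\in[0,1/y].
\]
By (\ref{p}), $\xi(a)=1/y$ if and only if neither type $\ell$ nor type $\ell r$ sends $a$.

A receiver of type $r$ knows that the state is $R$ or $B$, so only $\xi$ matters to her. A receiver of type $\emptyset$ must also weigh states $N$ and $L$. Hence $V_B$ need not increase with $\xi$. To deal with this I use discounted versions of the voting rule. Let $\mathcal F$ consist of $v$ and the finitely many functions
\[
f_t(\omega)=v(\omega)\Big(1-\frac{w_NP_N(\omega)}{t\,w_BP_B(\omega)}\Big)_+ ,
\]
where $t\in(0,1]$ is a multiple of $x^2/2$. Every $f\in\mathcal F$ satisfies $0\le f\le v$, and $f=v$ when the receiver has type $r$.

\begin{lemma}\label{pair}
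In any equilibrium, the following holds for an opponent with bias $b$.
\begin{itemize}
\item[(i)] If $-1<b<0$, every message sent by type $r$ maximizes $V_B$ or has $\xi=1/y$.
\item[(ii)] If $b\le-1$, $\mu_{\ell r}(a')\ge p_B(a')/2$ and $\xi(a)<\xi(a')$, then $\E_B[f\mid a]\ge\E_B[f\mid a']$ for some $f\in\mathcal F$.
\end{itemize}
\end{lemma}
\begin{proof}In the Appendix.\end{proof}

\subsection{Opponents}

\begin{theorem}\label{barrier}
Consider any network, observed or not, and let $n$ be the expected number of senders with bias above $-\delta$. In every equilibrium, the Kullback--Leibler divergence of the senders' biases and messages in state $R$ from those in state $B$ is at most $C\big(1+n+\log(1/\delta)\big)$. Consequently
\[
\err^*\ \ge\ c\,\delta^{C}e^{-Cn}.
\]
\end{theorem}
\begin{proof}In the Appendix.\end{proof}

The number of senders $k$ does not appear in the bound. To see why, suppose that opponents supplied a large amount of evidence separating $R$ from $B$. By Lemma~\ref{pair}(ii), little of it can come from partisans. It must come from independents of type $\ell$, who admit to having seen the left advertisement. Such an admission helps the sender in state $L$ and hurts him in state $B$. He makes it only if mistakes in $L$ are not much rarer than mistakes in $B$. But Lemma~\ref{pair}(i) implies that the same evidence rules out $L$ at a strictly faster exponential rate than it rules out $B$. The two requirements are compatible only if the total evidence is bounded.

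\subsection{Like-Minded Partisans}

\begin{theorem}\label{partisans}
Suppose that an observed network contains $n\ge C\log(2/\delta)$ senders with biases of at least $1+\delta$, not necessarily equal. There is an equilibrium in which each of them uses at most two messages, all other senders babble, and $\err\le Ce^{-cn}$.
\end{theorem}
\begin{proof}In the Appendix.\end{proof}

Each partisan says whether he has seen an advertisement, without naming the party. Type $\emptyset$ says no, types $\ell$ and $\ell r$ say yes, and type $r$ randomizes. Consider a receiver who has seen nothing. If everybody says no, she infers that both candidates are extremists and votes left. If many say yes, she infers that the left candidate is a moderate and again votes left. In between she votes right.

A yes can therefore lose her vote, by being the only one, or win it, by pushing the evidence over the upper threshold. Type $\emptyset$ fears the first event. Types $\ell$ and $\ell r$ find the second more likely. The mixing probabilities make the two events balance for type $r$. This construction relies on the partisans sharing the receiver's preference in states $N$ and $B$, which is what leaning the same way means.

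\subsection{Social Networks and Echo Chambers}

The main result follows from the three preceding bounds.

\begin{theorem}\label{main}
\begin{itemize}
\item[(i)] Consider an observed network with no bias in $(-\delta,0]\cup(1-\delta,1+\delta)$. Let $n$ be the number of like-minded senders, partisans included. Then
\[
c\,\delta^{C}e^{-Cn}\ \le\ \err^*\ \le\ C\delta^{-C}e^{-cn}.
\]
In particular, along any sequence of such networks with $\delta$ fixed, $\err^*\to0$ if and only if $n\to\infty$.
\item[(ii)] Let every bias have distribution $\beta F_++(1-\beta)F_-$. Here $F_-$ is concentrated on $(-\infty,-\delta]$, and $F_+$ is concentrated on $(0,\infty)$ and gives positive mass to $(0,1)$. Then, for all $k$ and $\beta$,
\[
c\,\delta^{C}e^{-C\beta k}\ \le\ \err^*\ \le\ C'e^{-c'\beta k},
\]
where $c',C'>0$ depend only on $(x,\sigma,b_0)$ and $F_+$.
\end{itemize}
\end{theorem}
\begin{proof}In the Appendix.\end{proof}

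The partisans of Theorem~\ref{partisans} do not reveal their types, so the result is consistent with outer cut-offs on truthful revelation. It shows that, measured by what the receiver can learn in a large observed network, her chamber extends over her whole side of the ideological line, apart from the excluded biases near $1$.

\section{Discussion}

Theorem~\ref{barrier} places no restriction on the network, but the constructions do. I have proved Theorem~\ref{partisans} only for observed networks, which is why Theorem~\ref{main}(ii) relies on independents. Neither construction covers senders whose bias is exponentially close to $1$, and I do not know whether this gap can be closed. I have also kept to one round of messages and equal advertising intensities, and I have not solved the parties' advertising game again.

\subsection{Opponents close to the centre}

The role of $\delta$ in Theorem~\ref{barrier} is not an artefact of the proof.

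\begin{proposition}\label{leak}
If an observed network contains at least $C\log(2/\delta)$ senders with bias $-\delta$, then $\err^*\le C\delta^{c}$.
\end{proposition}
\begin{proof}In the Appendix.\end{proof}

Thus, for small $\delta$, an unlimited supply of opponents at distance $\delta$ from the centre is worth $\Theta(\log(1/\delta))$ like-minded senders.

Theorem~\ref{barrier} also applies when opponents are spread up to the centre. Suppose that in Theorem~\ref{main}(ii) the distribution $F_-$ instead has a density on $(-\infty,0]$ bounded by $K$. Taking $\delta=1/(2k)$ gives $\err^*\ge c\,e^{-CK}k^{-C}e^{-C\beta k}$. With $\beta=0$, the error can then fall at most polynomially in the size of the network.

\section{Conclusion}

Dropping the requirement of truthful revelation affects the two boundaries of an echo chamber differently. The boundary at the centre survives: opponents who are bounded away from it cannot, in any equilibrium, substitute for like-minded contacts. The outer boundary does not: in a large observed network, partisans of the receiver's own side can lead her to the correct vote, even when that vote goes against their party. How parties would advertise if they anticipated such communication remains open.

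\appendix
\section*{Appendix}

For two distributions let $\mathrm{TV}$ be their total variation distance and $\mathrm{Hel}(p,q)=\int(\sqrt p-\sqrt q)^2$. I use three standard facts. For the first two see \citet[Section 2.4]{Tsy}; the third follows from the chain rule.
\begin{itemize}
\item[(F1)] $\mathrm{TV}(p,q)^2\le \mathrm{Hel}(p,q)\le\KL(p\|q)$.
\item[(F2)] $\int\min(p,q)\ge\frac12e^{-\KL(p\|q)}$.
\item[(F3)] If $q=\bigotimes_jq_j$ and $p$ has marginals $p_j$, then $\sum_j\KL(p_j\|q_j)\le\KL(p\|q)$.
\end{itemize}
By (\ref{BR}), $vP_\theta\le C\sqrt{P_\theta P_R}$ for $\theta\ne R$, and $(1-v)P_R\le C\sum_{\theta\ne R}\sqrt{P_\theta P_R}$. Let $H_j^\theta\le2$ be the value of $\mathrm{Hel}$ between the laws of sender $j$'s bias and message in states $\theta$ and $R$. Since $\int\sqrt{pq}=1-\mathrm{Hel}(p,q)/2$, independence gives
\begin{equation}\label{aff}
Q_\theta\le Ce^{-\sum_jH_j^\theta/2}\quad(\theta\ne R),\qquad 1-Q_R\le C\sum_{\theta\ne R}e^{-\sum_jH_j^\theta/2}.
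\end{equation}
When one sender is singled out, $z$ denotes the rest of the receiver's observation. Sums over $z$ include integration over the other senders' biases.

\paragraph{Proof of Lemma \ref{truth}.}
Call a sender active if his bias lies in $(0,1-\delta]$. Fix an active sender and let $K$ be the number of other active senders. Below, ``anybody'' refers to the receiver and the active senders. Given truthful reports, it is optimal to vote right exactly when somebody saw the right advertisement, nobody saw the left one, and $w_By^{K+2}<1$. Let $\chi$ be the indicator of this inequality, so that $\chi\ge1-w_By^K$.

Types $\ell$ and $\ell r$ obtain a left vote for sure, which is their preferred outcome. If type $\emptyset$ reports $r$, he can change the vote only from left to right, and only when nobody saw anything. On that event his expected gain from left is $b>0$, so he does not profit.

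Every other deviation of types $\emptyset$ and $r$ changes the vote from right to left, only in states $R$ and $B$, and on one or both of the events
\begin{align*}
G_0&=\{\chi=1,\ \text{nobody else saw anything}\},\\
G_1&=\{\chi=1,\ \text{somebody else saw the right advertisement, nobody else the left}\}.
\end{align*}
It is unprofitable if $\pi_BP_B(G)\le\delta\pi_RP_R(G)$ for both events. Now
\begin{align*}
P_B(G_0)&\le\E y^{2K}, & P_R(G_0)&\ge y(\E y^K-w_B\E y^{2K}),\\
P_B(G_1)&\le\E y^{K}, & P_R(G_1)&\ge x(1-w_B\E y^K).
\end{align*}
The variable $K$ is a sum of independent indicators with mean at least $n-1$. Hence $\E y^K\le e^{-x(n-1)}$ and $\E y^{2K}/\E y^K\le e^{-xy(n-1)}$. Both conditions therefore hold when $n\ge C\log(2/\delta)$.

The receiver errs only in states $R$ and $B$. If $K'$ is the total number of active senders, she does so with probability at most $(1+w_B)\E y^{K'}\le Ce^{-xn}$. \hfill$\blacksquare$

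\paragraph{Proof of Lemma \ref{pair}.}
Put $W_\theta=w_\theta V_\theta$ and $\nu_\theta(z)=w_\theta P_\theta(z)$. Up to positive factors, the four types maximize
\[
U_{\ell r}=W_B,\quad U_\ell=\rho W_L+yW_B,\quad U_r=\rho'W_R+yW_B,\quad U_\emptyset=W_N+y\rho W_L+yU_r,
\]
where
\[
\rho=\frac{(|b|-1)b_0}{|b|(1+b_0)}<1,\qquad \rho'=\frac{(|b|+1)b_0}{|b|(1-b_0)}>0 .
\]
For two messages $a,a'$ let $\Delta$ denote the value at $a$ minus the value at $a'$. After $a$ the receiver does not gain by acting as she would after $a'$, and conversely. Thus
\begin{equation}\label{obey}
p_R(a)\Delta W_R\ge\sum_{\theta\ne R}p_\theta(a)\Delta W_\theta,\qquad
p_R(a')\Delta W_R\le\sum_{\theta\ne R}p_\theta(a')\Delta W_\theta .
\end{equation}

\emph{Part (i).} Here $\rho<0$. Suppose that type $r$ sends $a$, that $\xi(a)<1/y$, and that $\Delta W_B<0$ for some $a'$. Type $\ell r$ does not send $a$, so type $\ell$ does. From $\Delta U_\ell\ge0$ we get $\Delta W_L<0$, and from $\Delta U_r\ge0$ we get $\Delta W_R>0$. The second inequality in (\ref{obey}) then forces $p_N(a')\Delta W_N>0$. So type $\emptyset$ sends $a'$, although $\Delta U_\emptyset=\Delta W_N+y\rho\Delta W_L+y\Delta U_r>0$. This is a contradiction.

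\emph{Part (ii).} Here $0\le\rho<1$. If $\Delta W_B\ge0$, take $f=v$. Assume then that $\Delta W_B<0$. Type $\ell r$ does not send $a$, and $\xi(a)<1/y$, so type $\ell$ sends $a$. Hence
\begin{equation}\label{ell}
\rho\Delta W_L\ge-y\Delta W_B>0 .
\end{equation}
Since $W_L(a)>0$ and $W_B(a')>0$, both messages sometimes lead to a right vote. By (\ref{BR}) both have $p_R>0$, so $\lambda_\theta=p_\theta/p_R$ is defined at both, and $\Delta\lambda_B>0$. Let
\[
X=\Delta\lambda_N\Delta W_N+\Delta\lambda_B\Delta W_B,\qquad Y=\Delta\lambda_L\Delta W_L .
\]
Dividing the inequalities in (\ref{obey}) by $p_R(a)$ and $p_R(a')$ and subtracting gives $X+Y\le0$.

Next, add the differences $\Delta U_\emptyset,\Delta U_\ell,\Delta U_r,\Delta U_{\ell r}$ with weights $\mu_\emptyset(a)$, $x\mu_\ell(a)$, $x\mu_r(a)$, $x^2\mu_{\ell r}(a)$. Each term is nonnegative. Dividing by $p_R(a)$,
\[
\rho'\Delta W_R+\lambda_N(a)\Delta W_N+\lambda_B(a)\Delta W_B+\rho\lambda_L(a)\Delta W_L\ge0 .
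\]
The reverse inequality holds with $\lambda(a')$ in place of $\lambda(a)$. Hence $X+\rho Y\ge0$. It follows that $(1-\rho)Y\le0$, and by (\ref{ell}) that $\Delta\lambda_L\le0$.

By (\ref{p}), $p_B+y^2p_N=yp_L+yp_R+x^2\mu_{\ell r}$. Divide by $p_R$ and take differences to obtain
\begin{equation}\label{lamN}
-y^2\Delta\lambda_N\ \ge\ \Delta\lambda_B+x^2\mu_{\ell r}(a')/p_R(a')>0 .
\end{equation}
So $0\le\lambda_N(a)<\lambda_N(a')\le1/y$. This means that type $r$ sends $a$ and type $\emptyset$ sends $a'$. Then $\Delta U_\emptyset\le0\le\Delta U_r$, and with (\ref{ell}) we find $\Delta W_N\le-y\rho\Delta W_L\le y^2\Delta W_B$. Equivalently,
\[
\sum_z\big(v(a,z)-v(a',z)\big)\big(y^2\nu_B(z)-\nu_N(z)\big)\ge0 .
\]
If $\nu_N(z)>y^2\nu_B(z)$, then (\ref{lamN}) and $\Delta\lambda_L\le0$ give $\sum_{\theta\ne R}\Delta\lambda_\theta\,\nu_\theta(z)<0$, so $v(a,z)\ge v(a',z)$ by (\ref{BR}). The terms for such $z$ are nonpositive, and deleting them yields
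\begin{equation}\label{cut}
\sum_zP_B(z)\big(v(a,z)-v(a',z)\big)\Big(1-\frac{\nu_N(z)}{y^2\nu_B(z)}\Big)_+\ge0 .
\end{equation}

Finally, let $\kappa=y^2\lambda_N/\lambda_B\in[0,1]$. By $\Delta\lambda_B>0$ and (\ref{lamN}),
\[
\kappa(a')-\kappa(a)\ge\frac{-y^2\Delta\lambda_N}{\lambda_B(a')}\ge\frac{x^2\mu_{\ell r}(a')}{p_B(a')}\ge\frac{x^2}2 .
\]
Choose a positive multiple $t$ of $x^2/2$ with $\kappa(a)\le t\le\kappa(a')$. We have
\[
f_t(a,z)=v(a,z)\Big(1-\frac{\kappa(a)}{t}\,\frac{\nu_N(z)}{y^2\nu_B(z)}\Big)_+ ,
\]
and likewise for $a'$. So $\E_B[f_t\mid a]-\E_B[f_t\mid a']$ is at least the left side of (\ref{cut}). \hfill$\blacksquare$

\paragraph{Proof of Theorem \ref{barrier}.}
A \emph{role} $i=(j,b)$ is a sender together with a bias, and $\sum_i$ stands for $\sum_j\int\cdot\,dF_j(b)$. Split the roles into $\mathcal N$ (with $b>-\delta$), $\mathcal I$ (with $-1<b\le-\delta$) and $\mathcal P$ (with $b\le-1$). The class $\mathcal N$ has total mass $n$. Within a role, write $\langle g,p\rangle=\sum_ag(a)p(a)$, $\|g\|^2=\langle g^2,p_B\rangle$, $\zeta=p_L/p_B\in[0,1/y]$ and $H_i=\mathrm{Hel}(p_L,p_R)$. Define
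\[
D=\sum_i\|\xi-1\|^2,\qquad H=\sum_iH_i,\qquad \bar Q_L=\sup_i\,\langle V_L,p_L\rangle .
\]

Let $\xi_j$ be the value of $\xi$ at sender $j$'s realized bias and message. In state $B$ these variables are independent with mean one. The divergence in the theorem is $\sum_j\E_B[\xi_j\log\xi_j]\le D$. The receiver's own type adds $\log(1/y)$ to it, so (F2) gives $Q_B+1-Q_R\ge\frac y2e^{-D}$. It therefore suffices to prove
\[
D\le\max\{D_0,\ n/\epsilon,\ \log(1/\delta)/\epsilon\}
\]
for a small constant $\epsilon\le y/16$ and a large constant $D_0=D_0(\epsilon)\ge1$. Suppose that this fails. In the rest of the proof, $c$ and $C$ do not depend on $\epsilon$.

\medskip
\emph{Step 1: a tilted law.} For $\alpha>0$ let $Z_j(\alpha)=\E_B[\xi_j^\alpha]$ and $\Lambda=\sum_j\log Z_j$. The function $\Lambda$ is smooth and convex, with $\Lambda(1)=0$ and $\Lambda'(1)\le D$. Moreover
\[
\Lambda(1/2)\le-\tfrac12\sum_j\E_B(\sqrt{\xi_j}-1)^2\le-yD/8,
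\]
so $\Lambda'(1)\ge yD/4$. As $\epsilon\Lambda'(\epsilon)\le\epsilon D$, there is $\alpha\in[\epsilon,1]$ with $\alpha\Lambda'(\alpha)=\epsilon D$. Fix this $\alpha$ and put $I=-\Lambda(\alpha)$. The tangent at $\alpha$ gives $\Lambda(1/2)\ge-I-\epsilon D$, and the tangent at $1$ gives $\Lambda(\alpha)\ge-D$. Hence
\begin{equation}\label{I}
yD/16\le I\le D .
\end{equation}

For the roles of sender $j$ let $h^*=\xi^\alpha/Z_j$, and write $h_j^*$ for its realized value. Since $\xi^\alpha\ge y^{1-\alpha}\xi$, we have $Z_j\ge y^{1-\alpha}$ and $h^*\le1/y$. Put $\Xi=\prod_j\xi_j$. Let $P^*$ be the product law on the senders' biases and messages whose density relative to state $B$ is $\prod_jh_j^*=e^{I}\Xi^\alpha$.

Under $P^*$, $\log\Xi$ has mean $\Lambda'(\alpha)=\epsilon D/\alpha$. Its variance is at most $D$ times a constant that depends on $\epsilon$, because $u^\alpha(\log u)^2/(u-1)^2$ is bounded for $0<u\le1/y$ and $\epsilon\le\alpha\le1$. Let $\tau=yw_B$. If $D_0$ is large, Chebyshev's inequality shows that $\log\tau<\log\Xi\le2\epsilon D/\alpha$ with $P^*$-probability at least $1/2$. Thus $P_B(\Xi>\tau)\ge\frac12e^{-I-2\epsilon D}$.

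By (\ref{BR}), $v>0$ requires $\Xi\ge\tau$, and a receiver of type $r$ votes right whenever $\Xi>\tau$. Consequently
\begin{equation}\label{QB}
\E_B[f]\ge\tfrac{xy}{2}\,e^{-I-2\epsilon D}\qquad\text{for all } f\in\mathcal F .
\end{equation}

\emph{Step 2: marginals.} For $f\in\mathcal F$, reweight the state-$B$ law by $f/\E_B[f]$ and integrate out the receiver's type. The resulting law is concentrated on $\{\Xi\ge\tau\}$. By (\ref{QB}), its density relative to $P^*$ is at most $Ce^{2\epsilon D}$. Its divergence from $P^*$ is therefore at most $3\epsilon D$. Its marginal for sender $j$ has density $\E_B[f\mid b,a]/\E_B[f]$ relative to state $B$. In each role define
\[
h^f(a)=\min\Big\{\frac1y,\ \frac{\E_B[f\mid b,a]}{\E_B[f]}\Big\},\qquad
\phi=\Big(\sum_{f\in\mathcal F}(h^f-h^*)^2\Big)^{1/2},\qquad \eta_i=\|\phi\| .
\]
For $u\ge0$ and $u'\in[0,1/y]$ we have $(\min\{u,1/y\}-u')^2\le(4/y)(\sqrt u-\sqrt{u'})^2$. So (F1) and (F3) give
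\begin{equation}\label{eta}
\sum_i\eta_i^2\le C\epsilon D .
\end{equation}
Write $h=h^v=\min\{1/y,V_B/Q_B\}$. An opponent of type $\ell r$ sends only maximizers of $V_B$, and these maximize $h$. Put
\[
A_i=\langle h^*,p_R-p_B\rangle,\quad A_i'=\langle h^*,p_L-p_B\rangle,\quad
S_i=\eta_i\|\xi-1\|,\quad S_i'=\eta_i\|\zeta-1\| .
\]
In every role $|A_i|,|A'_i|\le1/y$. By (\ref{eta}) and Cauchy--Schwarz, $\sum_iS_i\le C\sqrt\epsilon D$.

\medskip
\emph{Step 3: partisan opponents.} Let $i\in\mathcal P$ and $M=\{a':\mu_{\ell r}(a')\ge p_B(a')/2\}$. Then $\mu_{\ell r}(M)\ge1/2$, so $p_B(M)\ge x^2/2$, and some $a'\in M$ has $\phi(a')\le C\eta_i$.

Take any message $a$. If $h^*(a)\ge h^*(a')$, use $h(a)\le h(a')$. If $h^*(a)<h^*(a')$, Lemma~\ref{pair}(ii) gives $f$ with $h^f(a)\ge h^f(a')$. In both cases $|h^*(a)-h^*(a')|\le\phi(a)+\phi(a')$. So $h^*$ is within $C\eta_i$ of a constant in the norm $\|\cdot\|$. Subtracting a constant from $h^*$ changes neither $A_i$ nor $A_i'$. Hence
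\begin{equation}\label{P}
|A_i|\le CS_i,\qquad |A_i'|\le CS_i'\qquad(i\in\mathcal P).
\end{equation}

\emph{Step 4: independent opponents.} I claim that, for $i\in\mathcal I$,
\begin{align}
yA_i'+xA_i&\le C(S_i+S_i'),\label{I1}\\
A_i&\le S_i+CH_i\,\bar Q_L/(\delta Q_B).\label{I2}
\end{align}

To prove (\ref{I1}), let $\tilde h$ equal $\max h$ on $\{\xi=1/y\}$ and $h$ elsewhere. On $\{\xi=1/y\}$ the function $h^*$ takes its largest value. If $\max h\le\max h^*$, then $|\tilde h-h^*|\le|h-h^*|$ everywhere. Otherwise
\[
(\max h-\max h^*)^2\le\langle(h-h^*)^2,\mu_{\ell r}\rangle\le\eta_i^2/x^2 .
\]
In both cases $\|\tilde h-h^*\|\le C\eta_i$. By Lemma~\ref{pair}(i), types $r$ and $\ell r$ send only maximizers of $\tilde h$. By (\ref{p}),
\[
\langle\tilde h,\,yp_L+xp_R-p_B\rangle=xy\langle\tilde h,\mu_\emptyset-\mu_r\rangle+x^2\langle\tilde h,\mu_r-\mu_{\ell r}\rangle\le0 .
\]
Replacing $\tilde h$ with $h^*$ and applying Cauchy--Schwarz gives (\ref{I1}).

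For (\ref{I2}), note that $p_R-p_B=xy(\mu_\emptyset-\mu_\ell)+x^2(\mu_r-\mu_{\ell r})$. Therefore $A_i\le S_i+xy\langle h,\mu_\emptyset-\mu_\ell\rangle$. In the notation of the proof of Lemma~\ref{pair}, $-1/\delta\le\rho<0$. If type $\ell$ sends $a$, then for every $a'$ the inequality $U_\ell(a)\ge U_\ell(a')$ implies
\begin{equation}\label{ICl}
h(a')-h(a)\le CV_L(a')/(\delta Q_B).
\end{equation}
Let $M_1$ be the set of messages that are sent by type $\ell$ and do not maximize $V_B$. By Lemma~\ref{pair}(i), $\mu_r(M_1)=0$.

If $\mu_\ell(M_1)\ge1/2$, then $p_L(M_1)-p_R(M_1)\ge x/2$, so $H_i\ge x^2/4$. Average (\ref{ICl}) over $a\sim\mu_\ell$ and $a'\sim\mu_\emptyset$, and use $\langle V_L,\mu_\emptyset\rangle\le\bar Q_L/y$. This gives (\ref{I2}).

If $\mu_\ell(M_1)<1/2$, the maximizers of $V_B$ have $p_L$-mass at least $x/2$. So one of them, $a'$, has $V_L(a')\le2\bar Q_L/x$. Write
\[
\langle h,\mu_\emptyset-\mu_\ell\rangle=\sum_a\big(\mu_\ell(a)-\mu_\emptyset(a)\big)\big(h(a')-h(a)\big).
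\]
A term can be positive only on $M_2=\{a\in M_1:\mu_\ell(a)>\mu_\emptyset(a)\}$. By (\ref{ICl}) the sum is at most $C\mu_\ell(M_2)\bar Q_L/(\delta Q_B)$. On $M_2$ we have $p_L-p_R=x\mu_\ell$ and $p_R\le p_L\le\mu_\ell$. Hence $H_i\ge x^2\mu_\ell(M_2)/4$, and (\ref{I2}) follows again.

\medskip
\emph{Step 5: a lower bound on $\bar Q_L$.} By Jensen's inequality,
\[
\sum_iA_i=\sum_j\Big(\frac{\E_B[\xi_j^{1+\alpha}]}{Z_j}-1\Big)\ge\sum_j\Big(\frac1{Z_j}-1\Big)\ge I .
\]
The class $\mathcal N$ contributes at most $n/y\le\epsilon D/y$. By (\ref{P}), the class $\mathcal P$ contributes at most $C\sqrt\epsilon D$. For small $\epsilon$, (\ref{I}) therefore gives
\begin{equation}\label{sumA}
\sum_{i\in\mathcal I}A_i\ge yD/32 .
\end{equation}
Summing (\ref{I2}) now yields $\delta DQ_B\le CH\bar Q_L$, again for small $\epsilon$. By (\ref{QB}) and $\delta\ge e^{-\epsilon D}$,
\begin{equation}\label{HQ}
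H\bar Q_L\ge cDe^{-I-3\epsilon D}\ge ce^{-2D}.
\end{equation}
The argument for (\ref{aff}) applies conditionally on one sender's bias if that sender's factor is dropped. Thus $\bar Q_L\le Ce^{-H/2}$ and $H\bar Q_L\le Ce^{-H/4}$. Comparing with (\ref{HQ}) gives $H\le CD$, and then
\begin{equation}\label{low}
\bar Q_L\ge ce^{-I-3\epsilon D}.
\end{equation}

\emph{Step 6: an upper bound on $\bar Q_L$.} Since $\|\zeta-\xi\|^2\le4H_i/y$ and $H\le CD$, we have $\sum_i\|\zeta-1\|^2\le CD$. Hence $\sum_iS_i'\le C\sqrt\epsilon D$. By (\ref{P}), (\ref{I1}) and (\ref{sumA}),
\[
\sum_j\big(\E_L[h_j^*]-1\big)=\sum_iA_i'\le-xD/32+C\sqrt\epsilon D .
\]
A right vote requires $\Xi\ge\tau$, so $v\le(\Xi/\tau)^\alpha\le Ce^{-I}\prod_jh_j^*$. Take the expectation in state $L$, conditional on the bias of one sender $j$. His factor is at most $1/y$, and his term in the last display is at least $-1$. For the other senders use $u\le e^{u-1}$. This gives
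\[
\bar Q_L\le C\exp\big(-I-xD/32+C\sqrt\epsilon D\big).
\]
With (\ref{low}) we obtain $xD/32\le C\sqrt\epsilon D+C$. This is false for small $\epsilon$ and large $D_0$. \hfill$\blacksquare$

\paragraph{Proof of Theorem \ref{partisans}.}
Number the partisans $1,\dots,n$. The other senders send a fixed message and are ignored. Partisan $j$ says no if his type is $\emptyset$, and yes if it is $\ell$ or $\ell r$. Type $r$ says yes with probability $g_j$. The message probabilities are
\[
\begin{array}{c|cccc}
 &N&R&L&B\\\hline
\yes&0&xg_j&x&x(1+yg_j)\\
\no&1&1-xg_j&y&y(1-xg_j)
\end{array}
\]
Let $\Delta^j_\theta=\sum_zP_\theta(z)[v(\no,z)-v(\yes,z)]$ and $\gamma_j=(b_j-1)/b_j\in[\delta/2,1]$. Up to positive factors, the gains from saying yes are
\begin{equation}\label{gains}
\begin{aligned}
\ell r:&\quad\Delta^j_B, & r:&\quad\Gamma_j:=\gamma_j\pi_R\Delta^j_R+y\pi_B\Delta^j_B,\\
\ell:&\quad(2-\gamma_j)\pi_L\Delta^j_L+y\pi_B\Delta^j_B,\quad & \emptyset:&\quad\pi_N\Delta^j_N+y(2-\gamma_j)\pi_L\Delta^j_L+y\Gamma_j .
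\end{aligned}
\end{equation}
Fix a constant $\epsilon\in(0,y/4]$ with $\epsilon\log(1/y)\le x^2/16$. By the hypothesis on $n$, each of the finitely many quantities of the form $Ce^{-cn}$ that appear below may be taken smaller than $\delta$.

\medskip
\emph{Step 1: estimates.} In Steps 1 and 2, $g$ is any vector with $G=\sum_jg_j\in[\epsilon n,(1-\epsilon)n]$, and $v$ is any rule satisfying (\ref{BR}).

For sender $j$, the total variation distance from state $R$ is $xg_j$ in state $N$, and at least $x(1-g_j)$ in states $L$ and $B$. By (\ref{aff}), (F1) and Cauchy--Schwarz,
\begin{equation}\label{errs}
\err\le Ce^{-x^2\epsilon^2n/2},\qquad Q_L+Q_B\le Ce^{-x^2(n-G)^2/(2n)}.
\end{equation}
The product $\Pi=\prod_j(1-xg_j)$ satisfies
\begin{equation}\label{Pi}
y^G\le\Pi\le e^{-xG},\qquad \Pi/y^n\le e^{(x/y)(n-G)} .
\end{equation}

Fix $j$. Let $z_0$ be the event that all other partisans say no and the receiver has type $\emptyset$. Then
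\[
P_N(z_0)=1,\qquad y\Pi\le P_R(z_0)\le\Pi,\qquad P_L(z_0)=y^n,\qquad P_B(z_0)=y^nP_R(z_0).
\]
By (\ref{BR}) and (\ref{Pi}), $v(\no,z_0)=0$. Similarly, $d_j:=v(\yes,z_0)$ equals $1$ if $g_j\ge\epsilon$, and equals $0$ if $g_j=0$.

For $z\ne z_0$ we have $P_N(z)=0$. Whenever $P_R(\yes,z)>0$, replacing yes with no lowers $P_B/P_R$ strictly and $P_L/P_R$ weakly. So $v(\yes,z)\le v(\no,z)$ for $z\ne z_0$, and
\[
\Delta_\theta^j=J_\theta^j-d_jP_\theta(z_0),\qquad J^j_\theta:=\sum_{z\ne z_0}P_\theta(z)[v(\no,z)-v(\yes,z)]\ge0,\qquad J_N^j=0 .
\]
Let $T_j=J_L^j+J_B^j$. Each nonzero term of these sums has $v(\no,z)>0$ and $v(\yes,z)<1$. Apply (\ref{BR}) at both observations. Since no has probability at least $y^2$ in every state, we obtain
\begin{equation}\label{T}
c\,g_jJ_R^j\le T_j\le CJ_R^j,\qquad y^2T_j\le Q_L+Q_B .
\end{equation}
If $g_j\ge\epsilon$, these estimates give $\Gamma_j\le CT_j-c\delta\Pi$. Thus
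\begin{equation}\label{big}
g_j\ge\epsilon\ \text{ and }\ \Gamma_j\ge0\quad\Longrightarrow\quad T_j\ge c\delta\Pi .
\end{equation}
Finally, $P_B(z)\ge y^nP_R(z)$ for all $z$, with equality at $z_0$. Hence
\begin{equation}\label{mlr}
\Delta_B^j\ge y^n\Delta_R^j .
\end{equation}

\emph{Step 2: the extreme values of $G$.} Suppose that $G=\epsilon n$. Some $j$ has $g_j\ge\epsilon$. By (\ref{errs})--(\ref{T}), $T_j\le Ce^{-x^2n/4}$, whereas $\Pi\ge e^{-x^2n/16}$. So $\Gamma_j<0$ by (\ref{big}).

Suppose that $G=(1-\epsilon)n$. I show that $\Gamma_j>0$ for some $j$ with $g_j<1$. Fix the receiver's type at $\emptyset$, and switch the senders one at a time from their state-$R$ distribution to their state-$L$ distribution. By (\ref{errs}), the probability of a right vote falls by at least $1/2$ in total. So for some $j$,
\[
x(1-g_j)\sum_z\tilde P(z)[v(\no,z)-v(\yes,z)]\ge\frac1{2n},
\]
where $\tilde P$ is the law of $z$ at the time when $j$ is switched. In particular $g_j<1$. The term at $z_0$ is nonpositive. Every message of sender $i$ has $p_R/p_L\le(1-xg_i)/y$, and this bound is at least one, so $\tilde P\le P_L\Pi/y^{n+1}$. By (\ref{Pi}) and (\ref{T}),
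\[
J_R^j\ge cJ_L^j\ge\frac{c\,y^n}{n\Pi}\ge\frac cn\,e^{-xn/4}>e^{-3xn/4}\ge\Pi .
\]
Therefore $\Delta_R^j>0$, and $\Gamma_j>0$ by (\ref{mlr}).

\medskip
\emph{Step 3: a fixed point.} For arbitrary $g$ and $v$, the function $\Gamma_j(g,v)$ is continuous and $|\Gamma_j|\le1$. Consider quadruples $(g,v,t,\hat G)$, where $g\in[0,1]^n$, $v$ is any voting rule, $t\in[-2,2]$ and $\hat G\in[\epsilon n,(1-\epsilon)n]$. Map each of them to the set of quadruples $(g',v',t',\hat G')$ such that
\begin{itemize}
\item $v'$ satisfies (\ref{BR}) given $g$;
\item each $g_j'$ maximizes $g_j'(\Gamma_j(g,v)-t)$;
\item $t'$ maximizes $t'(\sum_jg_j-\hat G)$, and $\hat G'$ minimizes $t\hat G'$.
\end{itemize}
This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point.

At the fixed point, $\sum_jg_j>\hat G$ would force $t=2$ and hence $g=0$, which is absurd. The opposite inequality is excluded in the same way, so $G=\hat G$. If $t>0$, then $G=\epsilon n$ and $\Gamma_j\ge t>0$ whenever $g_j>0$. If $t<0$, then $G=(1-\epsilon)n$ and $\Gamma_j\le t<0$ whenever $g_j<1$. Both contradict Step 2. Hence $t=0$, so the receiver and every type $r$ play best replies. The error bound is (\ref{errs}).

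\medskip
\emph{Step 4: the other three types.} Consider type $\ell r$. If $g_j=0$, then $d_j=0$ and $\Delta_B^j\ge0$. If $g_j>0$, then $\Gamma_j\ge0$, and (\ref{mlr}) again gives $\Delta_B^j\ge0$. So yes is optimal.

Consider type $\emptyset$, and recall that $\Delta_N^j=-d_j$. If $g_j=1$, then $d_j=1$. By (\ref{errs}) and (\ref{T}), his gain in (\ref{gains}) is at most $-\pi_N+CT_j<0$. If $g_j<1$, then $\Gamma_j\le0$, so $\Delta_R^j\le0$ by (\ref{mlr}). Hence $\Delta_L^j\le CJ_R^j\le Cd_j\Pi$, and his gain is at most $d_j(-\pi_N+C\Pi)\le0$. So no is optimal.

Consider type $\ell$. I first show that $T_i\ge c\delta\Pi$ for every $i$. Let $j$ have the largest $g_j$, so that $g_j\ge\epsilon$. By (\ref{big}) the bound holds for $j$ and for every $i$ with $g_i=g_j$. Now let $g_i<g_j$. Fix the receiver's type and the messages of all senders other than $i$ and $j$. Write $v_{00},v_{10},v_{01},v_{11}$ for the value of $v$ when neither of the two, only $i$, only $j$, or both say yes.

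Changing a no into a yes multiplies $P_L/P_R$ by $(1-xg)/(yg)$ and $P_B/P_R$ by $(1+yg)/(yg)$. Both factors decrease strictly in the sender's $g$. Hence $v_{10}\le v_{01}$; if $g_i=0$, this holds because $v_{10}=0$. It follows that
\[
v_{00}-v_{10}\ge v_{00}-v_{01},\qquad v_{01}-v_{11}\ge v_{10}-v_{11}.
\]
The left sides enter $J^i_\theta$, weighted by $j$'s probabilities of no and yes. The right sides enter $J^j_\theta$, weighted by $i$'s probabilities of no and yes. The first pair is omitted from both sums when all the others say no and the receiver has type $\emptyset$. In states $L$ and $B$, each of $j$'s two probabilities is at least $y$ times the corresponding probability of $i$. Thus $T_i\ge yT_j\ge c\delta\Pi$.

The gain of type $\ell$ in (\ref{gains}) is therefore at least $cT_i-Cy^n\ge c\delta y^{(1-\epsilon)n}-Cy^n>0$. \hfill$\blacksquare$

\paragraph{Proof of Theorem \ref{main}.}
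Both lower bounds are cases of Theorem~\ref{barrier}. In (i), at least $n/2$ senders have biases in $(0,1-\delta]$, or at least $n/2$ have biases of at least $1+\delta$. If $n\ge C\log(2/\delta)$, apply Lemma~\ref{truth} or Theorem~\ref{partisans}. For smaller $n$ the upper bound exceeds one once its constants are enlarged. In (ii), choose $\delta'$ with $F_+((0,1-\delta'])>0$ and apply Lemma~\ref{truth} with $\delta'$ in the same way. \hfill$\blacksquare$

\paragraph{Proof of Proposition \ref{leak}.}
Let $t$ be the largest integer with $\delta\le y^{6t}$. We may assume that $t$ is large, since otherwise the bound exceeds one. Take $3t$ senders of bias $-\delta$ and let all the others babble. Of these, $t$ are \emph{witnesses}, who speak if and only if their type is $\ell$. The other $2t$ raise an \emph{alarm} if their type is $r$ or $\ell r$, with probability $q$ if it is $\emptyset$, and never if it is $\ell$. An alarm has probability $q$, $yq$, $x+yq$ and $x+y^2q$ in states $N$, $L$, $R$ and $B$.

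The receiver votes left if a witness speaks or if she saw the left advertisement. Suppose that neither happens, and let $q=Ky^{2t}$ with $K$ bounded. If her type is $r$, then $P_B/P_R=O((1-xy)^t)$ and she votes right. If her type is $\emptyset$, the ratio $\sum_{\theta\ne R}w_\theta P_\theta/P_R$ decreases strictly in the number of alarms. With exactly one alarm it equals $w_NK/x+o(1)$. Choose $K=x/w_N+o(1)$ so that it equals one. She then votes left after no alarm and right after two or more. After one alarm she votes right with a probability $\varphi$ that we are free to choose.

Let $J_\theta\ge0$ be the increase in the probability of a right vote caused by a given sender's alarm. Types $r$ and $\ell r$ gain from it. Up to a positive factor, type $\emptyset$ gains
\[
\delta\pi_NJ_N+y(1+\delta)\pi_RJ_R+y\big[y\delta\pi_BJ_B-(1-\delta)\pi_LJ_L\big].
\]
At $\varphi=1$, $J_L$ has order $y^t$ and $J_R$ has order $y^{2t}$, so this is negative. At $\varphi=0$ the orders are $ty^{3t}$ and $ty^{2t}$, so it is positive. Choose $\varphi$ to make it zero. The term in square brackets, which is the gain of type $\ell$, is then nonpositive.

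A witness who speaks secures a left vote. Types $r$ and $\ell r$ therefore prefer silence. So does type $\emptyset$, because after his silence the probability of a right vote is $1-o(1)$ in state $R$ and $o(1)$ in state $L$. In state $L$ that probability is at least $y^t(yq)^2\ge cy^{5t}$. Speaking thus gains type $\ell$ at least $cy^{5t}$ in state $L$ and costs him at most $\delta\le y^{6t}$ in state $B$, so he speaks.

The profile is an equilibrium. Its error probabilities in states $N$, $L$, $R$ and $B$ are at most $2tq$, $y^t$, $Cty^{2t}$ and $(1-xy)^t$. Each is at most $C\delta^c$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem[Battaglini(2017)]{Bat} Battaglini, M. (2017). Public protests and policy making. \emph{Quarterly Journal of Economics} 132, 485--549.
\bibitem[Best et al.(2025)]{BQSS} Best, J., D. Quigley, M. Saeedi and A. Shourideh (2025). Divide and confer: Aggregating information without verification. arXiv:2507.17609.
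\bibitem[Chakraborty and Harbaugh(2010)]{CH} Chakraborty, A. and R. Harbaugh (2010). Persuasion by cheap talk. \emph{American Economic Review} 100, 2361--2382.
\bibitem[Chen(2025)]{Chen} Chen, K. (2025). Communication with multiple senders. Working paper.
\bibitem[Chernoff(1952)]{Che} Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Annals of Mathematical Statistics} 23, 493--507.
\bibitem[Crawford and Sobel(1982)]{CS} Crawford, V. and J. Sobel (1982). Strategic information transmission. \emph{Econometrica} 50, 1431--1451.
\bibitem[Csisz\'ar(1984)]{Csi} Csisz\'ar, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. \emph{Annals of Probability} 12, 768--793.
\bibitem[Ekmekci and Lauermann(2024)]{EL} Ekmekci, M. and S. Lauermann (2024). Informal elections with dispersed information: Protests, petitions, and nonbinding voting. ECONtribute Discussion Paper 289.
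\bibitem[Gerardi et al.(2009)]{GMP} Gerardi, D., R. McLean and A. Postlewaite (2009). Aggregation of expert opinions. \emph{Games and Economic Behavior} 65, 339--371.
\bibitem[Giovanniello(2021)]{Gio} Giovanniello, M. A. (2021). Echo chambers: Voter-to-voter communication and political competition. arXiv:2104.04703.
\bibitem[Levit and Malenko(2011)]{LM} Levit, D. and N. Malenko (2011). Nonbinding voting for shareholder proposals. \emph{Journal of Finance} 66, 1579--1614.
\bibitem[Lipnowski and Ravid(2020)]{LR} Lipnowski, E. and D. Ravid (2020). Cheap talk with transparent motives. \emph{Econometrica} 88, 1631--1660.
\bibitem[Morgan and Stocken(2008)]{MS} Morgan, J. and P. Stocken (2008). Information aggregation in polls. \emph{American Economic Review} 98, 864--896.
\bibitem[Tsybakov(2009)]{Tsy} Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Wolinsky(2002)]{Wol} Wolinsky, A. (2002). Eliciting information from multiple experts. \emph{Games and Economic Behavior} 41, 141--160.
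\end{thebibliography}

\end{document}
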